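\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\w}{\widehat}
\newcommand{\pen}{\mathrm{pen}}

\title{Oracle inequalities and the exact variance term for the estimation of a rough diffusion coefficient on non-compact supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the squared diffusion coefficient of an ergodic scalar diffusion on its whole state space from $n$ observations with step $\Delta$. A modified least squares contrast satisfies oracle inequalities for measurable, possibly unbounded $\sigma$, with a variance term linear in the dimension. For Lipschitz drifts the discretization error is of order $\Delta^2$, however rough $\sigma$ is. For bounded $\sigma$ and histograms with cells shorter than $\sqrt\Delta$, we find the variance term exactly. Each dimension costs $\sigma^4/n$, which is half the classical constant, and no estimator does better.
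\end{abstract}

\section{Introduction}

Let $I=(l,+\infty)$ with $l\ge-\infty$, and let $X$ be a stationary solution in $I$ of
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t ,
\end{equation}
with invariant density $\pi$. Both coefficients are unknown, and we observe $X_{k\Delta}$, $k=0,\dots,n$. We want to estimate $a=\sigma^2$ on all of $I$, in the empirical norm $\|\cdot\|_n$ and in the norm $\|\cdot\|_\pi$ of $L^2(\pi)$.

\subsection{Motivation and related works}

On a compact interval and for smooth $\sigma$, optimal rates go back to Hoffmann \cite{H} and to Comte, Genon-Catalot and Rozenholc \cite{CGR}. Ella-Mintsa \cite{E} considers non-compact supports. For least squares on a ball $\mathcal S_{m,L}$ of the $m$-dimensional Hermite or Laguerre space, Theorem 4.1 of \cite{E} bounds the empirical risk, up to a negligible term, by
\begin{equation}\label{old}
3\inf_{f\in\mathcal S_{m,L}}\|f-a\|_\pi^2+C\Big(\frac{m^{k}}n+\Delta^2\Big).
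\end{equation}
Here $k\ge d+3/2$, where $d>8$ is a tail index. The result requires $a\in C^2$, a constant or logarithmic value of $n\Delta^2$, and $m$ below a small power of $n$. It is extended there to the $\pi$-norm, with $9$ in place of $3$, and to model selection. If $\sigma$ is only $\alpha$-H\"older with $\alpha\in[1/2,1]$, then $\Delta^2$ becomes $\Delta^\alpha$ \cite[Theorems 4.3 and 5.2]{E}. The later bounds of Gloter and Yoshida \cite{GY} and Ribordy \cite{R} allow nonlinear models and several dimensions. They concern compact sets and $C^2$ coefficients, and their constants are not sharp.

All these methods regress the squared increments on the starting points. Such a regression does not see the variations of $a$ below the length $\sqrt\Delta$ of one increment. We change the contrast in order to reach these scales. The closest precedent is due to Lejay and Pigato \cite{LP}, who remove the bias for a two-valued $\sigma$ by taking account of the increments that cross the discontinuity. Related statistics appear in Chorowski \cite{C}. Altmeyer and Chorowski \cite{AC} bound Riemann sum errors for occupation times by spectral calculus. Amorino and Gloter \cite{AG} show that the invariant density is estimated at the rate of independent data when the step is large enough. Our proofs also use the decomposition of Lyons and Zheng \cite{LZ} and the weighted union bounds of \cite{BBM}.

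\subsection{Main results}

\begin{enumerate}
\item \emph{Risk bounds without regularity of $\sigma$} (Theorems \ref{th:gen} and \ref{th:ad}). For bounded $\sigma$, the term $m^k/n$ in \eqref{old} becomes $m\log n/n$, and the leading constants $3$ and $9$ become $2$ and $4$. The term $\Delta^\alpha$ disappears, although $\sigma$ is only measurable. All $m\le n$ and all $\Delta$ are allowed. The bound in $\pi$-norm has an extra term for the part of $I$ that the path explores poorly. An unbounded $\sigma$ needs only a fourth moment, and is handled through a clipping level.
\item \emph{The exact variance term} (Theorems \ref{th:sharp} and \ref{th:low}). For histograms on $\R$ with $m$ cells $I_j$ and $m^2\Delta$ large,
\[
\E\|\w a_m-a\|_n^2\le \inf_f\|f-a\|_\pi^2+\frac{1+o(1)}n\sum_{j=1}^m\E[\sigma^4(X_0)\mid X_0\in I_j].
\]
A local minimax bound shows that the last term is optimal, constant included. It is half of what the variance $2\sigma^4$ of a normalized squared increment would give, although $2\sigma^4$ is the efficient constant in smooth parametric models \cite{Go}. We prove this for bounded $\sigma$ and non-random $m$.
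\item \emph{Faster rates} (Proposition \ref{pr:herm} and Corollary \ref{cor}). For every diffusion on $\R$ covered by \cite{E}, our adaptive estimator has a risk that is smaller by a power of $n$ than any value taken by the bounds of \cite{E}.
\end{enumerate}

\subsection{Outline of the paper}

Section \ref{s2} sets the framework and Section \ref{s3} defines the estimators. Sections \ref{s4} and \ref{s5} treat the non-adaptive and adaptive estimators. Section \ref{s6} and the appendix contain the proofs.

\section{General framework and assumptions}\label{s2}

\subsection{Notation and definitions}

Set $T=n\Delta$ and
\[
\pi(g)=\int_I g\pi\,dx,\qquad \mu_n(g)=\frac1n\sum_{k=0}^{n-1}g(X_{k\Delta}),\qquad \mu_T(g)=\frac1T\int_0^Tg(X_t)\,dt .
\]
Thus $\|g\|_n^2=\mu_n(g^2)$ and $\|g\|_\pi^2=\pi(g^2)$. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$, $\|\cdot\|_\infty$ for the supremum norm, $\Pi$ for the distribution function of $\pi$, and $\lambda=a\pi$. Constants $C,c>0$ may change from line to line, and $C_p$ depends only on $p$.

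\subsection{Assumptions}

The first two assumptions hold throughout.

\begin{assumption}\label{A1}
The functions $b,\sigma$ are Borel, and $b$ and $1/a$ are locally bounded on $I$. With $S'=\exp(-2\int b/a)$, the integral of $S'$ diverges at both ends of $I$ and $1/(aS')$ is integrable. The variable $X_0$ has density $\pi\propto1/(aS')$.
\end{assumption}

\begin{assumption}\label{A2}
We have $|b(x)-b(y)|\le\kappa(|x-y|)$, where $\kappa$ is positive, nondecreasing and concave on $(0,\infty)$ and $\kappa(0)=0$. Moreover $\pi(b^4)<\infty$, and $\|a\|_p<\infty$ for some $p\in[2,\infty)$.
\end{assumption}

Equation \eqref{sde} then has a non-explosive weak solution, unique in law \cite[Section 5.5]{KS}. Its semigroup is symmetric in $L^2(\pi)$ \cite[Section 4.11]{IM}, so $X$ is reversible. The function $\lambda$ is positive and locally Lipschitz, with $\lambda'=2b\pi$. No Osgood condition is imposed, and $\kappa(0+)>0$ is allowed.

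Our estimators are bounded by a level $B\ge1$, which the user chooses. The remainder terms are
\begin{gather*}
\varepsilon_n=\frac{B^2}n+B\Delta\,\kappa^2\big(\sqrt{\Delta\pi(a)}\big)+\Delta^2\pi(b^4)+B^{2-p}\|a\|_p\|a\one_{a>B}\|_p^{p-1},\\
e_T=\pi\big(1\wedge (V/T)\big),\qquad V(x)=4\int_I\frac{(\one_{y>x}-\Pi(y))^2}{\lambda(y)}\,dy .
\end{gather*}
Note that $\pi(a^2\one_{a>B})\le\varepsilon_n$. If $b$ is Lipschitz and $B\ge\sup a$ is fixed, then $\varepsilon_n=O(1/n+\Delta^2)$.

The next assumption serves only for explicit rates and for the comparison with \cite{E}.

\begin{assumption}\label{A3}
$I=\R$, and $|\sigma(x)-\sigma(y)|\le C|x-y|^\alpha$ for $|x-y|\le1$, with $\alpha\in(0,1]$. We have $xb(x)/a(x)\to-d$ as $|x|\to\infty$, with $d>4$. Either {\rm(P)} $a(x)\asymp1$, or {\rm(E)} $a(x)\asymp1+x^2$.
\end{assumption}

Cases (P) and (E) contain the polynomially and exponentially ergodic models of \cite{E} on $\R$. For the latter, the modulus of continuity of $\sigma$ gives $a\le C(1+x^2)$, and Assumptions 2.4 and 2.5 of \cite{E} give the reverse bound. Under Assumption \ref{A3} we set
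\[
\text{(P): }\ \beta=d-\tfrac12,\ \ B\ge\sup a\text{ fixed};\qquad
\text{(E): }\ \beta=d-\tfrac32,\ \ B=T^{2/(2d+1)};\qquad \gamma_*=\frac{2\beta}{2d+1}.
\]
Here $\lambda(x)=|x|^{-2d+o(1)}$, hence $V(x)\le|x|^{2d+1+o(1)}$. Since $e_T\le\pi(V^\gamma)T^{-\gamma}$ for $\gamma\le1$, we have $e_T=O(T^{-\gamma})$ for all $\gamma<\gamma_*$ in case (P) and all $\gamma<1$ in case (E). In case (E), every $p<d+1/2$ is admissible. Taking $p$ close to this value, we get in both cases, for $\Delta\le1\le T$,
\begin{equation}\label{rem}
\varepsilon_n+B^2e_T\le C\big(B\Delta\kappa^2(\sqrt\Delta)+T^{-\gamma}\big)\qquad\text{for any fixed }\gamma<\gamma_* .
\end{equation}

\subsection{Approximation spaces}

A \emph{model} is a set of Borel functions bounded by $B$ that is compact for $\|\cdot\|_\infty$. We use two examples.

\paragraph{Hermite and Laguerre models.} Let $(\phi_j)$ be the Hermite basis of $L^2(\R)$ or the Laguerre basis of $L^2(\R_+)$, normalized as in \cite{E}, so that $|\phi_j|\le\sqrt2$. Let $\mathcal S_m$ be the span of $\phi_0,\dots,\phi_{m-1}$. For $L\ge1$, put
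\[
\mathcal S_{m,L}=\Big\{\sum_{j<m}c_j\phi_j:\ \sum_{j<m} c_j^2\le mL\Big\},\qquad \mathcal S^B_{m,L}=\{(f\vee0)\wedge B:\ f\in\mathcal S_{m,L}\}.
\]

\paragraph{Histograms on $\R$.} Let $\psi(x)=\frac12+\frac{x}{2(1+|x|)}$ and $I_j=\psi^{-1}\big((\frac{j-1}m,\frac jm]\big)$ for $1\le j\le m$. Write $\one_j=\one_{I_j}$ and $\pi_j=\pi(\one_j)$. The model $\mathcal H_m$ consists of the functions bounded by $B$ that are constant on each $I_j$.

\section{Projection estimators of the diffusion coefficient}\label{s3}

\subsection{Definition of the estimators}

Let $U_k=(X_{(k+1)\Delta}-X_{k\Delta})^2/\Delta$. Up to a constant, the usual contrast is $\|f\|_n^2-\frac2n\sum_kU_kf(X_{k\Delta})$. In the second term, we replace $f(X_{k\Delta})$ by an average of $f$ along the increment:
\[
\gamma_n(f)=\|f\|_n^2-2\Lambda_n(f),\qquad
\Lambda_n(f)=\frac1n\sum_{k=0}^{n-1}U_k\int_0^12(1-u)f\big((1-u)X_{k\Delta}+uX_{(k+1)\Delta}\big)\,du .
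\]
Given a model $\mathcal F_m$, let $\w a_m$ be a measurable minimizer of $\gamma_n$ over $\mathcal F_m$. For $\mathcal H_m$, it equals $B\wedge(\Lambda_n(\one_j)/\mu_n(\one_j))$ on each cell with $\mu_n(\one_j)>0$.

A driftless example shows why the change matters. Let $1/a(x)=1+\epsilon\cos(x/h)$. Then $X_t^2-2\epsilon h^2\cos(X_t/h)-t$ is a martingale, so $|\E[U_k\mid X_{k\Delta}]-1|\le4\epsilon h^2/\Delta$. For $h=\sqrt\Delta/10$ and $\epsilon=h^\alpha$, the coefficient is $\alpha$-H\"older, but the regression function misses it by a squared error of order $\Delta^\alpha$.

\subsection{Key properties of the contrast}

Three propositions take the place of the control of the Gram matrix. The first is a version of the classical variance bound for the local time estimator, see \cite{K}.

\begin{prop}\label{pr:occ}
The measure $\mu_T$ has a density $\ell_T$ with respect to $\pi$, and $\E(\ell_T(x)-1)^2\le V(x)/T$ for almost every $x$. The variable $\mathcal E=\pi\big((|\ell_T-1|-\frac12)_+\big)$ satisfies $\E\mathcal E\le2e_T$ and
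\begin{equation}\label{norms}
|\mu_T(u^2)-\pi(u^2)|\le\tfrac12\pi(u^2)+4\mathcal E\qquad\text{whenever }\|u\|_\infty\le2 .
\end{equation}
\end{prop}

\begin{prop}\label{pr:riem}
For $\|\phi\|_\infty\le1$ and bounded $g$,
\[
\E\exp\big(n(\mu_n-\mu_T)(\phi)-n\mu_T(\phi^2)\big)\le e,\qquad \E\big[(\mu_n-\mu_T)(g)^2\big]\le\frac{(1+n^{-1/2})^2}{n}\,\pi(g^2).
\]
\end{prop}

The noise of the contrast is the linear form $\nu_n(g)=\Lambda_n(g)-\mu_n((a\wedge B)g)$.

\begin{prop}\label{pr:key}
Let $B=1$. There is a random variable $R\ge0$ with $\E R\le C_p\varepsilon_n$ such that, for every Borel $g$ with $\|g\|_\infty\le1$,
\[
\E\exp\Big(\frac n{27}\big[\nu_n(g)-14\mu_T(g^2)-R\big]\Big)\le e .
\]
\end{prop}

\section{Risk bounds for non-adaptive estimators}\label{s4}

We begin with the counterpart of \eqref{old}.

\begin{theo}\label{th:gen}
Let $\mathcal F_m=\mathcal S^B_{m,L}$. For all $\Delta>0$ and $1\le m\le n$,
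\begin{align*}
\E\|\w a_m-a\|_n^2&\le2\inf_{f\in\mathcal S_{m,L}}\|f-a\|_\pi^2+C_p\Big(\frac{B^2m\log(2nL)}n+\varepsilon_n\Big),\\
\E\|\w a_m-a\|_\pi^2&\le4\inf_{f\in\mathcal S_{m,L}}\|f-a\|_\pi^2+C_p\Big(\frac{B^2m\log(2nL)}n+\varepsilon_n+B^2e_T\Big).
\end{align*}
\end{theo}

To compare the remainders with \eqref{old}, we need the size of the approximation error.

\begin{prop}\label{pr:herm}
Under Assumption \ref{A3}, the Hermite spaces satisfy $\inf_{f\in\mathcal S_m}\|f-a\|_\pi^2\ge m^{-\beta-o(1)}$.
\end{prop}

In \cite{E} one has $T=n^{1/2+o(1)}$, $L=\log n$ and $m\le\lceil T^{2/(2s_0+1)}\rceil$ with $s_0\ge d+3$. On $\R$, the approximation error in each of its bounds is therefore at least
\begin{equation}\label{floor}
T^{-2\beta/(2s_0+1)-o(1)},\qquad\text{where}\quad\frac{2\beta}{2s_0+1}<\gamma_* .
\end{equation}
By \eqref{rem}, all the other terms of Theorem \ref{th:gen} are at most $T^{-\gamma_*+o(1)}$ in this range, whatever $\kappa$ is. So for large $n$, Theorem \ref{th:gen} improves Theorems 4.1 and 4.3 and Corollary 4.2 of \cite{E} on $\R$, in both ergodic regimes. The rates displayed in \cite{E} assume an approximation error $O(m^{-2s})$ with $s\ge s_0$. Proposition \ref{pr:herm} shows that this does not occur on $\R$, which is why we compare with \eqref{floor}.

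We now turn to the exact variance term. Fix $\kappa$ and $K\ge1$. Let $\mathcal P(K)$ be the set of pairs $(b,a)$ on $\R$ that satisfy Assumptions \ref{A1} and \ref{A2} and
\[
K^{-1}\le a\le K,\qquad|b|\le K,\qquad\pi(x)\ge K^{-1}(1+|x|)^{-K},\qquad V(x)\le K(1+|x|)^K .
\]
Every diffusion of case (P) lies in some $\mathcal P(K)$, but $a$ need not be continuous here. Put
\[
\mathcal V_m=\sum_{j=1}^m\frac{\pi(a^2\one_j)}{\pi_j}.
\]
For continuous $a$, we have $\mathcal V_m\sim m\int\sigma^4\,d\psi$.

\begin{theo}\label{th:sharp}
Let $\mathcal F_m=\mathcal H_m$, with $B\ge K$ fixed. Suppose that, for some $c>0$,
\begin{equation}\label{regime}
\frac1T+\frac mn+\frac1{m^2\Delta}+\frac{n\Delta\kappa^2(\sqrt\Delta)}m=O(n^{-c}).
\end{equation}
Then, for large $n$ and uniformly over $\mathcal P(K)$,
\begin{align*}
\E\|\w a_m-a\|_n^2&\le\inf_{f\in\mathcal H_m}\|f-a\|_\pi^2+(1+o(1))\frac{\mathcal V_m}n,\\
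\E\|\w a_m-a\|_\pi^2&\le4\inf_{f\in\mathcal H_m}\|f-a\|_\pi^2+(1+o(1))\frac{\mathcal V_m}n+Ce_T .
\end{align*}
\end{theo}

For a Lipschitz drift and $n\Delta^2=1$, condition \eqref{regime} holds when $n^{1/4+c}\le m\le n^{1-c}$. For small $c$, this range contains the dimension $n^{1/(2\alpha+1)}$ suited to any given H\"older exponent $\alpha\le1$.

\begin{theo}\label{th:low}
Let $(b,a)\in\mathcal P(K)$, with $a$ uniformly continuous. Suppose that $\Delta\to0$, $T\to\infty$, $m/n\to0$, $m^2\Delta\to\infty$ and $\eta_n\sqrt{n/m}\to\infty$. Let $\mathcal A_n$ be the set of functions $a_\vartheta=a+\sum_j\vartheta_j\one_j$ such that $\max_j|\vartheta_j|\le\eta_n$ and $(b,a_\vartheta)\in\mathcal P(2K)$. Then
\[
\inf_{\widetilde a}\sup_{a_\vartheta\in\mathcal A_n}\E_{\vartheta}\|\widetilde a-a_\vartheta\|_n^2\ge(1-o(1))\frac{\mathcal V_m}n .
\]
The infimum is over all estimators, which may depend on $b$ and $a$. The same bound holds for the $L^2$ norm of the invariant law.
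\end{theo}

For instance, let $\sigma$ be constant and $\eta_n\to0$. The approximation error vanishes on $\mathcal A_n$, so under \eqref{regime} the minimax empirical risk on $\mathcal A_n$ is equivalent to $\sigma^4m/n$. The factor $2$ is absent because a short cell is crossed far more often than it is sampled. The numerator $\Lambda_n(\one_j)$ uses all the crossings, and the main noise is that of the count $n\mu_n(\one_j)$.

\section{Adaptive estimation - Model selection}\label{s5}

Let $(\mathcal F_m)_{m\in\mathcal M}$ be a finite family of models. Choose numbers $D_m\ge1$ that satisfy one of the following conditions.
\begin{itemize}
\item[(a)] $\sum_mN_me^{-D_m}\le1$, where $N_m$ is the size of a $(B/n)$-net of $\mathcal F_m$ for $\|\cdot\|_\infty$.
\item[(b)] $\sum_me^{-D_m}\le1$, and $\mathcal F_m$ spans a space of dimension at most $D_m$.
\end{itemize}
Let $\w m$ minimize $\gamma_n(\w a_m)+\pen(m)$, where $\pen(m)=\tau B^2D_m/n$.

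\begin{theo}\label{th:ad}
There is a numerical constant $\tau_0$ such that, for $\tau\ge\tau_0$ and all $n$ and $\Delta$, condition {\rm(a)} implies
\begin{align*}
\E\|\w a_{\w m}-a\|_n^2&\le2\min_{m}\Big\{\inf_{f\in\mathcal F_m}\|f-a\|_\pi^2+\pen(m)\Big\}+C_p\varepsilon_n,\\
\E\|\w a_{\w m}-a\|_\pi^2&\le4\min_{m}\Big\{\inf_{f\in\mathcal F_m}\|f-a\|_\pi^2+\pen(m)\Big\}+C_p(\varepsilon_n+B^2e_T).
\end{align*}
Under {\rm(b)}, both bounds hold with the remainder $C_p(\varepsilon_n+B^2e_T)$.
\end{theo}

Take $\mathcal M=\{1,\dots,n\}$. For $\mathcal S^B_{m,L}$, covering the ball of coefficients at precision $B/(n\sqrt{2m})$ gives $N_m\le(4n^2L)^m$. So (a) holds with $D_m=m\log(8n^2L)$. For $\mathcal H_m$, (a) holds with $D_m=m\log(3n)$, and (b) holds with $D_m=m$.

\begin{coro}\label{cor}
Grant Assumption \ref{A3}, let $\Delta\le1\le T$ and $\gamma<\gamma_*$, and select among $\mathcal H_1,\dots,\mathcal H_n$. With $D_m=m\log(3n)$ and $D_m=m$ respectively,
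\begin{align*}
\E\|\w a_{\w m}-a\|_n^2&\le C\Big[\Big(\frac{B^2\log(3n)}n\Big)^{\frac{2\alpha}{2\alpha+1}}+\varepsilon_n\Big],\\
\E\|\w a_{\w m}-a\|_\pi^2&\le C\Big[\Big(\frac{B^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}+B\Delta\kappa^2(\sqrt\Delta)+T^{-\gamma}\Big].
\end{align*}
\end{coro}

For $T=n^{1/2+o(1)}$ and $\alpha\ge1/2$, both risks are at most $T^{-\gamma_*+o(1)}$, which beats \eqref{floor} by a power of $n$. In case (P), where $s_0=2d+3$, the exponent of $1/n$ rises from at most $(2d-1)/(8d+14)$ to $(2d-1)/(4d+2)$. If moreover $b$ is Lipschitz, the empirical risk is $O((\log n/n)^{2\alpha/(2\alpha+1)})$.

\section{Proofs}\label{s6}

Replacing $X$ by $X/\sqrt B$ divides the contrast, the squared losses and $\varepsilon_n$ by $B^2$, and leaves $e_T$ unchanged. We therefore take $B=1$ in Sections \ref{ss:key} and \ref{ss:ad}. Write
\[
\underline t=\Delta\lfloor t/\Delta\rfloor,\qquad\delta_t[g]=\int_{X_{\underline t}}^{X_t}g(x)\,dx,\qquad\delta_t=X_t-X_{\underline t}.
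\]

We first recall the decomposition of \cite{LZ}. The process $X'_t=X_{T-t}$ has the law of $X$, so it solves \eqref{sde} in its own filtration with a Brownian motion $W'$. For locally bounded $g$ with $\pi(ag^2)<\infty$, let $M=\int(g\sigma)(X)\,dW$ and $M'=\int(g\sigma)(X')\,dW'$. If $g$ is locally Lipschitz, It\^o's formula gives, for $u\le t\le T$,
\begin{equation}\label{ito}
\int_{X_u}^{X_t}g=M_t-M_u+\int_u^t\frac{(\lambda g)'}{2\pi}(X_r)\,dr,\qquad
-\int_{X_u}^{X_t}g=M'_{T-u}-M'_{T-t}+\int_u^t\frac{(\lambda g)'}{2\pi}(X_r)\,dr .
\end{equation}
Subtracting, we get
\begin{equation}\label{lz}
2\int_{X_u}^{X_t}g=(M_t-M_u)-(M'_{T-u}-M'_{T-t}).
\end{equation}
This extends to all $g$ as above, by density of $C_c^\infty(I)$ in $L^2(\lambda\,dx)$. Both increments in \eqref{lz} have bracket $\int_u^t(ag^2)(X_r)\,dr$. The It\^o isometry and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{mom}
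\E\delta_t[g]^2\le\Delta\pi(ag^2),\qquad(\E|\delta_t|^{2p})^{1/p}\le C_p\Delta\|a\|_p .
\end{equation}

\subsection{Proof of Proposition \ref{pr:occ}}

The density exists by the occupation times formula. Suppose $V(x)<\infty$. Let $h=\one_{[x,x+\epsilon]}/\pi(\one_{[x,x+\epsilon]})$, $H(y)=\int_l^yh\pi$ and $g=2(H-\Pi)/\lambda$. Then $(\lambda g)'/(2\pi)=h-1$. Adding the identities \eqref{ito} gives $2T(\mu_T(h)-1)=-M_T-M'_T$, so
\[
\E(\mu_T(h)-1)^2\le\frac4T\int_I\frac{(H-\Pi)^2}\lambda .
\]
Let $\epsilon\to0$. Lebesgue's differentiation theorem and Fatou's lemma give the first claim. The bound on $\E\mathcal E$ follows from $(t-\frac12)_+\le t\wedge t^2$ for $t\ge0$, and from $\E|\ell_T(x)-1|\le2$ almost everywhere. Finally, \eqref{norms} follows from $|\ell_T-1|\le\frac12+(|\ell_T-1|-\frac12)_+$. \qed

\subsection{Proof of Proposition \ref{pr:riem}}

Let $\mathcal L$ be the generator in $L^2(\pi)$, and let $H=-\Delta\mathcal L$. This operator is self-adjoint and nonnegative. We have $e^{-z}\le(1+z)^{-1}$ for $z>-1$, and inversion reverses the order of positive operators. Hence
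\[
0\le e^{-(H+e^\phi-1)}\le(H+e^\phi)^{-1}\le e^{-\phi}.
\]
So $P=e^{\phi/2}e^{-(H+e^\phi-1)}e^{\phi/2}$ is a contraction. Put $\bar\mu_n(\phi)=\mu_n(\phi)+(\phi(X_T)-\phi(X_0))/(2n)$. By the Feynman--Kac formula and the Markov property,
\[
\E\exp\big(n\bar\mu_n(\phi)-n\mu_T(e^\phi-1)\big)=\langle1,P^n1\rangle_\pi\le1 .
\]
The first claim follows, since $e^\phi-1\le\phi+\phi^2$. For the second, take $\phi=tg$ and expand to order two at $t=0$. This gives $n\E(\bar\mu_n-\mu_T)(g)^2\le\pi(g^2)$. It remains to note that $\E(\bar\mu_n-\mu_n)(g)^2\le\pi(g^2)/n^2$. \qed

\medskip
With the Cauchy--Schwarz inequality, the two propositions give, for bounded $g$ vanishing outside a set $J$,
\begin{equation}\label{var}
\E(\mu_T-\pi)(g)^2\le\frac{\pi(V\one_J)}T\pi(g^2),\qquad \E(\mu_n-\pi)(g)^2\le\Big(\frac8n+\frac{2\pi(V\one_J)}T\Big)\pi(g^2).
\end{equation}

\subsection{Proof of Proposition \ref{pr:key}}\label{ss:key}

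Let $\mathcal N$ be the set of random variables $Z$ with $\E e^{nZ}\le e$. By Jensen's inequality, it is stable under averaging. Put $a_0=a\wedge1$ and $\bar a=a\one_{a>1}$.

\emph{Step 1: decomposition.} The $k$-th summand of $\Lambda_n(g)$ equals $\frac2\Delta\int_x^y(y-z)g(z)\,dz$ at $(x,y)=(X_{k\Delta},X_{(k+1)\Delta})$. The second derivative of this integral in $y$ is $g$. The It\^o--Tanaka and occupation times formulas give $\Lambda_n(g)=\mu_T(ag)+\frac2T\int_0^T\delta_t[g]\,dX_t$. Thus $\nu_n(g)=\sum_{i=1}^4A_i(g)$, where
\begin{align*}
A_1(g)&=\mu_T(ag)-\mu_n(a_0g),&A_2(g)&=\frac2T\int_0^T\delta_t[g]\,\sigma(X_t)\,dW_t,\\
A_3(g)&=\frac2T\int_0^T\delta_t[bg]\,dt,&A_4(g)&=\frac2T\int_0^T\!\!\int_{X_{\underline t}}^{X_t}\big(b(X_t)-b(x)\big)g(x)\,dx\,dt .
\end{align*}

\emph{Step 2: a quadratic functional.} Let $Q(h)=(T\Delta)^{-1}\int_0^T\delta_t[h]^2dt$ and $g_1=|g|\one_{a\le1}$. Let $M,M'$ be the martingales associated with $g_1$. Consider an increment $\xi$ of $M$ over an interval of length at most $\Delta$. Its bracket is $y\Delta$, with a random $y\le1$. Following the method of mixtures \cite{PKL}, integrate $\exp(t\xi-t^2y\Delta/2)$ in $t$ against the law $N(0,1/\Delta)$. The result has conditional expectation at most $1$ given the past, and it equals
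\[
(1+y)^{-1/2}\exp\Big(\frac{\xi^2}{2\Delta(1+y)}\Big)\ge\exp\Big(\frac{\xi^2}{4\Delta}-\frac y2\Big).
\]
Hence, for each $u\in[0,\Delta]$,
\[
\E\exp\Big(\frac1{4\Delta}\sum_k(M_{k\Delta+u}-M_{k\Delta})^2-\frac n2\mu_T(g^2)\Big)\le1 .
\]
The same holds for $M'$ on the reflected intervals. Average over $u$ and over the two martingales, and use \eqref{lz}. This shows that $Z_0=\frac14Q(g_1)-\frac12\mu_T(g^2)$ lies in $\mathcal N$. Consequently
\begin{equation}\label{Q}
Q(|g|)\le8Z_0+4\mu_T(g^2)+2Q(\one_{a>1}).
\end{equation}

\emph{Step 3: the four terms.} Below, $Z_1,Z_2,Z_3$ lie in $\mathcal N$. Proposition \ref{pr:riem} with $\phi=-a_0g$ gives
\[
A_1\le Z_1+\mu_T(g^2)+\mu_T(\bar a^2).
\]
The exponential supermartingale of $nA_2$ and the bound $a\le1+\bar a$ give
\[
A_2\le Z_2+2Q(|g|)+\frac2{T\Delta}\int_0^T\delta_t^2\,\bar a(X_t)\,dt .
\]
By \eqref{lz} for $bg$, the variable $nA_3$ is the average over $u\in[0,\Delta]$ of differences $N_u-N'_u$. Here $N_u$ and $N'_u$ are terminal values of a forward and a backward martingale, with brackets at most $T\mu_T(ab^2g^2)$. The exponential supermartingales of $2N_u$ and $-2N'_u$ give
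\[
A_3\le Z_3+2\Delta\mu_T(ab^2g^2)\le Z_3+\mu_T(g^2)+\mu_T(\bar a^2+\Delta^2b^4).
\]
Finally,
\begin{equation}\label{A4}
|A_4|\le\frac2T\int_0^T\kappa(|\delta_t|)\,\big|\delta_t[|g|]\big|\,dt\le Q(|g|)+\frac\Delta T\int_0^T\kappa^2(|\delta_t|)\,dt .
\end{equation}
Summing and using \eqref{Q}, we get $\nu_n(g)\le24Z_0+Z_1+Z_2+Z_3+14\mu_T(g^2)+R$, with
\[
R=\mu_T(2\bar a^2+\Delta^2b^4)+6Q(\one_{a>1})+\frac1T\int_0^T\Big(\frac{2\delta_t^2}\Delta\bar a(X_t)+\Delta\kappa^2(|\delta_t|)\Big)dt .
\]
The exponential bound follows by averaging.

\emph{Step 4: the remainder.} By \eqref{mom}, $\E Q(\one_{a>1})\le\pi(\bar a)\le\pi(\bar a^2)$. H\"older's inequality and $\bar a^{p/(p-1)}\le\bar a^p$ give $\E[\delta_t^2\bar a(X_t)]\le C_p\Delta\|a\|_p\|\bar a\|_p^{p-1}$. By concavity, $\kappa^2(u)\le\kappa^2(v)(1+u^2/v^2)$, so $\E\kappa^2(|\delta_t|)\le2\kappa^2(\sqrt{\Delta\pi(a)})$. Therefore $\E R\le C_p\varepsilon_n$. \qed

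\subsection{Proofs of Theorems \ref{th:ad} and \ref{th:gen}}\label{ss:ad}

\begin{lemma}\label{lem:unif}
Let $(\mathcal U_m)$ be finitely many sets of Borel functions bounded by $2$. Suppose that they satisfy {\rm(a)}, or {\rm(b)} with dimensions at most $D_m+1$. There are a numerical constant $C_0$ and a variable $Y\ge0$ such that, almost surely, for all $m$ and $u\in\mathcal U_m$,
\[
|(\mu_n-\mu_T)(u^2)|+2|\nu_n(u)|\le\frac1{10}\mu_T(u^2)+C_0\frac{D_m}n+Y .
\]
Moreover $\E Y\le C_p\varepsilon_n$ under {\rm(a)}, and $\E Y\le C_p(\varepsilon_n+e_T)$ under {\rm(b)}.
\end{lemma}

\begin{proof}
Let $u,v$ be bounded by $2$, and let $\theta\in(0,1]$. Apply Proposition \ref{pr:key} to $\pm\theta u/2$ and Proposition \ref{pr:riem} to $\pm\theta uv/4$. This gives variables $Z,Z'\in\mathcal N$, depending on the functions and the sign, such that
\begin{equation}\label{two}
\pm\nu_n(u)\le7\theta\mu_T(u^2)+\frac{2R+54Z}\theta,\qquad\pm(\mu_n-\mu_T)(uv)\le\theta\mu_T(u^2)+\frac{4Z'}\theta .
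\end{equation}
For countably many $Z_i\in\mathcal N$ and weights with $\sum w_i\le7$, put $\Xi=n^{-1}\log(1+\sum w_ie^{nZ_i})$. Then $\E\Xi\le3/n$, and $Z_i\le\Xi+n^{-1}\log(1/w_i)$ for all $i$.

\emph{Case (a).} Take $\theta=1/150$ and $v=u$. Give the weight $e^{-D_m}$ to the four variables attached to each point of the net of $\mathcal U_m$. This proves the bound on the nets, with $Y=C(R+\Xi)$. Moving $u$ by at most $1/n$ changes each side by at most $C(1+\Lambda_n(1))/n$. By \eqref{mom}, $\E\Lambda_n(1)\le\pi(a)\le1+\pi(\bar a^2)$, so this term can be added to $Y$.

\emph{Case (b).} For $j\ge0$, let $r_j^2=2^j/n$. Let $\mathcal K_{m,j}$ be the unit ball of the norm $\max(\|u\|_\infty/2,\|u\|_\pi/r_j)$ on the span of $\mathcal U_m$. For this norm, it has a $\frac14$-net with at most $9^{D_m+1}$ points. The supremum on the ball of the modulus of a linear form is at most $4/3$ times its maximum on the net. For a bilinear form, it is at most twice the maximum over pairs of net points.

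Use \eqref{two} for these points and pairs, with weights $81^{-D_m-1}e^{-D_m-j}$. By \eqref{norms}, $\mu_T(u^2)\le\frac32r_j^2+4\mathcal E$ on $\mathcal K_{m,j}$. So on this ball, the left side of the lemma is at most
\[
C\theta(r_j^2+\mathcal E)+\frac C\theta\Big(R+\Xi+\frac{D_m+j}n\Big)\le C'\theta r_j^2+C_\theta\Big(R+\Xi+\mathcal E+\frac{D_m}n\Big).
\]
Here we used $j\le\theta^22^j+C_\theta$. Given $u$, take the least $j$ such that $u\in\mathcal K_{m,j}$. Then $r_j^2\le2\pi(u^2)+1/n\le4\mu_T(u^2)+16\mathcal E+1/n$. It suffices to choose $\theta\le1/(40C')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ad}]
Apply the lemma to $\mathcal U_m=\mathcal F_m-a_0$, and take $\tau_0=2C_0$. For $u=f-a_0$,
\[
\gamma_n(f)-\gamma_n(a_0)=\mu_n(u^2)-2\nu_n(u).
\]
Fix $m$ and $f\in\mathcal F_m$, and put $\w u=\w a_{\w m}-a_0$. We have $\gamma_n(\w a_{\w m})+\pen(\w m)\le\gamma_n(f)+\pen(m)$. The lemma, used on both sides, yields
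\[
\tfrac9{10}\mu_T(\w u^2)+\tfrac12\pen(\w m)\le\Gamma:=\tfrac{11}{10}\mu_T(u^2)+\tfrac32\pen(m)+2Y .
\]
By the lemma again, $\mu_n(\w u^2)\le\frac{11}9\Gamma+Y$. By \eqref{norms}, $\pi(\w u^2)\le\frac{20}9\Gamma+8\mathcal E$. Now take expectations, and use $|u|\le|f-a|$ and $(\w a_{\w m}-a)^2\le\w u^2+4\bar a^2$.
\end{proof}

Theorem \ref{th:gen} is the case of a single model, with $D_m=m\log(8n^2L)$. Indeed, clipping $f$ increases $\|f-a\|_\pi^2$ by at most $\pi(a^2\one_{a>B})\le\varepsilon_n$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

Constants may depend on $K$, $B$ and $\kappa$. The symbol $\lesssim$ denotes an inequality up to a constant and a power of $\log n$. Since $\kappa(u)\ge\kappa(1)u$ on $(0,1]$, \eqref{regime} gives $\Delta=O(n^{-c})$ and $\varepsilon_n=o(m/n)$. Also $\mathcal V_m\ge m/K^2$. Finally $\pi\le2K^2$, because $\lambda'=2b\pi$ and $\inf\lambda=0$.

\emph{Step 1: good cells.} Call $I_j$ central if it is contained in $[-\log^2n,\log^2n]$. A central cell has length $\lesssim1/m$, and $1/\pi_j\lesssim m$. Call it good if, in addition, $\mu_n(\one_j)\ge(1-1/\log n)\pi_j$. By \eqref{var} and Chebyshev's inequality, a central cell fails to be good with probability $\lesssim m/n+1/T$. There are $O(m/\log^2n)$ non-central cells. So the set $\mathcal J$ of cells that are not good satisfies
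\begin{equation}\label{bad}
\E|\mathcal J|=o(m/\log n).
\end{equation}

\emph{Step 2: noise on the central cells.} All sums in this step are over central cells. We claim that
\begin{equation}\label{chi}
\sum_j\frac{\E\nu_n(\one_j)^2}{\pi_j}\le(1+o(1))\frac{\mathcal V_m}n .
\end{equation}
Use the decomposition of Section \ref{ss:key}, in which now $A_1(\one_j)=(\mu_T-\mu_n)(a\one_j)$. By Proposition \ref{pr:riem},
\[
\sum_j\frac{\E A_1(\one_j)^2}{\pi_j}\le(1+n^{-1/2})^2\frac{\mathcal V_m}n .
\]
By the triangle inequality, it remains to show that the other three sums are $o(m/n)$.

Since $\sum_j\delta_t[\one_j]^2\lesssim|\delta_t|/m$, the It\^o isometry and \eqref{mom} give
\[
\sum_j\frac{\E A_2(\one_j)^2}{\pi_j}\lesssim\frac{\sqrt\Delta}T=\frac mn\cdot\frac1{m\sqrt\Delta}.
\]
The martingale representation of $A_3$ gives $\E A_3(\one_j)^2\le4\Delta\pi(ab^2\one_j)/n$. Its sum is therefore $O(\Delta m/n)$.

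For $A_4$, let $r=\sqrt\Delta\log n$. The coefficients are bounded, so the event $\{\sup_{t\le T}|\delta_t|>r\}$ has probability at most $2ne^{-c\log^2n}$. Also $\E A_4(\one_j)^4\le C$. Hence this event contributes less than any power of $1/n$. Let $I_j^r$ be the $r$-neighbourhood of $I_j$. Outside the event, $\delta_t[\one_j]\ne0$ implies $X_t\in I_j^r$, so \eqref{A4} gives
\[
|A_4(\one_j)|\lesssim\kappa(\sqrt\Delta)\,\mu_T(\one_{I_j^r})/m .
\]
We have $\pi(\one_{I_j^r})\lesssim\sqrt\Delta$, hence $\E\mu_T(\one_{I_j^r})^2\lesssim\Delta$ by \eqref{var}. The sum for $A_4$ is thus $\lesssim\Delta\kappa^2(\sqrt\Delta)$. By \eqref{regime}, this proves \eqref{chi}.

\emph{Step 3: empirical norm.} Let $f\in\mathcal H_m$ be the projection of $a$ in $L^2(\pi)$, and write $v=\w a_m-f=\sum_jv_j\one_j$. The first order condition on the cell $I_j$ reads
\begin{equation}\label{foc}
v_j^2\mu_n(\one_j)\le v_j\nu_n(\one_j)+v_j\mu_n((a-f)\one_j).
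\end{equation}
It follows that
\[
\|\w a_m-a\|_n^2\le\|f-a\|_n^2+\sum_{j=1}^m\big(2v_j\nu_n(\one_j)-v_j^2\mu_n(\one_j)\big).
\]
A good cell contributes at most $\nu_n(\one_j)^2/\mu_n(\one_j)\le(1+o(1))\nu_n(\one_j)^2/\pi_j$, which \eqref{chi} controls.

For the other cells, put $u=\sum_{j\in\mathcal J}v_j\one_j$. Apply Lemma \ref{lem:unif}, rescaled, to the sets $\mathcal U_k$ of histograms bounded by $2B$ that vanish outside $k$ cells, $0\le k\le m$. They have nets of size at most $(2mn)^k$, so (a) holds with $D_k=1+k\log(2emn)$. Therefore
\begin{equation}\label{sparse}
2\nu_n(u)-\mu_n(u^2)\le-\tfrac9{10}\mu_T(u^2)+Y',\qquad Y'=CD_{|\mathcal J|}/n+Y .
\end{equation}
By \eqref{bad}, $\E Y'=o(m/n)$. This proves the first inequality.

\emph{Step 4: $\pi$-norm.} We have $\|\w a_m-a\|_\pi^2=\|f-a\|_\pi^2+\sum_j\pi_jv_j^2$. On a good cell, \eqref{foc} gives
\[
\pi_jv_j^2\le(1+o(1))\big(\nu_n(\one_j)+\mu_n((a-f)\one_j)\big)^2/\pi_j .
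\]
Since $\pi((a-f)\one_j)=0$, \eqref{var} gives $\E\mu_n((a-f)\one_j)^2\le o(\pi_j)\,\pi((a-f)^2\one_j)$, uniformly over central cells. So the good cells contribute at most $(1+o(1))\mathcal V_m/n+o(1)\|f-a\|_\pi^2$ in expectation.

Summing \eqref{foc} over $\mathcal J$ gives $\mu_n(u^2)-2\nu_n(u)\le\|f-a\|_n^2$. By \eqref{sparse} and \eqref{norms},
\[
\pi(u^2)\le\tfrac{20}9\big(\|f-a\|_n^2+Y'\big)+C\mathcal E .
\]
Take expectations, and note that $1+20/9<4$. \qed

\subsection{Proof of Theorem \ref{th:low}}

We need to know how the transition density depends on a discontinuous coefficient. The next lemma is proved in the appendix. Put $w(x,y)=e^{-|x-y|/2}$.

\begin{lemma}\label{lem:ker}
Let $\beta_0,\beta_1$ be real Borel functions on $\R$, bounded by $1/100$. To each complex Borel function $\theta$ with $\|\theta-1\|_\infty\le1/30$ one can associate a kernel $q_\theta$ with the following properties, where $C$ is numerical.
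\begin{itemize}
\item[(i)] $|q_\theta|\le Cw$. If $\theta$ depends holomorphically on a parameter, then so does $q_\theta(x,y)$.
\item[(ii)] $|q_\theta-q_{\theta'}|\le C\rho w$ if $\theta=\theta'$ outside an interval of length $\rho$.
\item[(iii)] For real $\theta$, we have $q_\theta\ge0$, and $\theta(y)q_\theta(x,y)$ is the transition density at time $1$ for the generator $\theta^{-1}[\frac12\partial^2+(\beta_0+\theta\beta_1)\partial]$.
\end{itemize}
\end{lemma}

We also use a form of Glaeser's inequality \cite{Gl}. Let $F$ be holomorphic on $\{|\zeta|\le r\}$ and nonnegative on $[-r,r]$, with $|F-F(0)|\le A$. Then
\begin{equation}\label{gl}
|F'(0)|\le\frac3r\sqrt{AF(0)} .
\end{equation}
If $F(0)\ge A$, this follows from Cauchy's estimate. Otherwise, use $0\le F(0)\pm tF'(0)+2At^2/r^2$, valid for $0<t\le r/2$. Take $t=\frac r2\sqrt{F(0)/A}$, or let $t\to0$ if $F(0)=0$.

\emph{Step 1: the submodel.} Fix $x_0,\omega>0$ and put $\eta=\omega\sqrt{m/n}$. We perturb only the cells contained in $[-x_0,x_0]$, with $|\vartheta_j|\le\eta$. Sums over $j$ refer to these cells. Their lengths and their masses $\pi_j$ are of order $1/m$, with constants independent of $\omega$.

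The explicit formula for the invariant density shows that $\pi_\vartheta/\pi\to1$ uniformly and that $|\partial_j\log\pi_\vartheta|\le C$. Hence $V_\vartheta/V\to1$ uniformly, and $a_\vartheta\in\mathcal A_n$ for large $n$.

Given an estimator $\widetilde a$, let $\widetilde\vartheta_j$ be the $\mu_n$-average of $\widetilde a-a$ on $I_j$, clipped to $[-\eta,\eta]$. Set it to $0$ if the cell is empty. Then
\[
\|\widetilde a-a_\vartheta\|_n^2\ge\sum_j\pi_j(\widetilde\vartheta_j-\vartheta_j)^2-4\eta^2\sum_j|\mu_n(\one_j)-\pi_j| .
\]
By \eqref{var}, the last term has expectation $o(m/n)$, uniformly in $\vartheta$. For the loss in $L^2(\pi_\vartheta)$, use $\pi$-averages and $\pi_\vartheta/\pi\to1$ instead. In both cases, it suffices to bound the risk for the loss $\sum_j\pi_j(\widetilde\vartheta_j-\vartheta_j)^2$.

\emph{Step 2: Fisher information.} Mollify $\sqrt a$ to obtain a smooth positive $\widetilde\sigma$ with bounded derivative and $\|\widetilde\sigma^2/a-1\|_\infty\le1/60$. Use the space coordinate $\Delta^{-1/2}\int_0^x1/\widetilde\sigma$ and the time unit $\Delta$. The generator then has the form of Lemma \ref{lem:ker}, with
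\[
\theta=\widetilde\sigma^2/a_\vartheta,\qquad\beta_0=-\sqrt\Delta\,\widetilde\sigma'/2,\qquad\beta_1=\sqrt\Delta\,b/\widetilde\sigma .
\]
For large $n$, the lemma applies on a complex polydisc $\max_j|\vartheta_j|\le r_0$, where $r_0$ does not depend on $n$. In the new coordinate, the perturbed cells have length at most $\rho=C/(m\sqrt\Delta)$, which tends to $0$.

Write $q=q_\theta$. At a fixed point $(x,y)$, apply \eqref{gl} along the vector of signs of the derivatives $\partial_jq$, using (i). Then apply it along each coordinate vector, using (ii). This gives
\[
\sum_j|\partial_jq|\le C\sqrt{wq},\qquad\max_j|\partial_jq|\le C\sqrt{\rho wq},\qquad\text{hence}\qquad\sum_j(\partial_jq)^2\le C\sqrt\rho\,wq .
\]
Let $\iota_j(\vartheta)$ be the second moment of $\partial_jq/q$ over one stationary transition. Since $\int w(x,y)\,dy=4$, we obtain $\sum_j\iota_j(\vartheta)\le C\sqrt\rho$.

The score of one transition is $-(\one_j/a_\vartheta)(X_{(k+1)\Delta})+\partial_jq/q$. These scores are martingale differences, because (i) allows differentiation under the integral. So the information of the whole sample on $\vartheta_j$ satisfies
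\[
\mathcal I_j(\vartheta)\le C+n\Big(\pi_\vartheta(\one_j/a_\vartheta^2)^{1/2}+\iota_j(\vartheta)^{1/2}\Big)^2 .
\]

\emph{Step 3: Bayes risk.} Let the variables $\vartheta_j/\eta$ be independent, with a fixed $C^1$ density on $[-1,1]$ that vanishes at $\pm1$ and has finite Fisher information $i_0$. The van Trees inequality \cite{GL}, applied to the coordinate $j$, gives
\[
\E(\widetilde\vartheta_j-\vartheta_j)^2\ge\big(\E\mathcal I_j+i_0/\eta^2\big)^{-1},
\]
where the expectations include the prior. All but $o(m)$ indices satisfy $\E\iota_j\le\rho^{1/4}\pi_j$. For these indices, and for any $x_j\in I_j$,
\[
\pi_j\E(\widetilde\vartheta_j-\vartheta_j)^2\ge\frac1n\Big(\frac{1+o(1)}{a(x_j)^2}+\frac{C}{\omega^2}\Big)^{-1}.
\]
Sum over $j$ and divide by $m/n$. Let $n\to\infty$, then $\omega\to\infty$, then $x_0\to\infty$. The lower bound tends to $\int a^2d\psi=\lim\mathcal V_m/m$. \qed

\appendix
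\section*{Appendix}

\section{Proof of Lemma \ref{lem:ker}}

In this proof only, $\pi$ is the usual number. Let $\Sigma=\{z:|z|\ge1,\ |\arg z|\le2\pi/3\}$. For $z\in\Sigma$, let
\[
G(x,y)=\frac{e^{-\sqrt{2z}\,|x-y|}}{\sqrt{2z}},\qquad N_\theta(x,y)=(\beta_0+\theta\beta_1)(x)\,\partial_xG(x,y)-z(\theta(x)-1)G(x,y).
\]
The kernel $G$ inverts $z-\frac12\partial^2$. With $\varrho=\sqrt{|z|/2}\ge1/\sqrt2$, we have $\mathrm{Re}\sqrt{2z}\ge\varrho$. Therefore $|N_\theta(x,y)|\le k(x-y)$, where
\[
k(x)=\Big(\frac1{40}+\frac\varrho{30}\Big)e^{-\varrho|x|},\qquad\int k(x)e^{|x|/2}dx\le\frac7\varrho\Big(\frac1{40}+\frac\varrho{30}\Big)\le\frac12 .
\]
So the series of composed kernels $r_{z,\theta}=\sum_{j\ge0}GN_\theta^j$ converges, and $|r_{z,\theta}|\le2w$. Its sum is continuous in $y$, and holomorphic in $z$ and in any holomorphic parameter of $\theta$. Define
\[
q_\theta=\frac1{2\pi i}\int_{\partial\Sigma}e^zr_{z,\theta}\,dz,
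\]
with $\partial\Sigma$ oriented upwards. Property (i) follows.

If $\theta=\theta'$ outside an interval $J$ of length $\rho$, then $|N_\theta-N_{\theta'}|(x,y)\le C|z|^{1/2}\one_J(x)w(x,y)$. The identity
\[
r_{z,\theta}-r_{z,\theta'}=r_{z,\theta}(N_\theta-N_{\theta'})\sum_{j\ge0}N_{\theta'}^j
\]
bounds the left side by $C|z|^{1/2}\rho w$. This gives (ii).

Now let $\theta$ be real and let $g$ be bounded and continuous. Put $u_z(x)=\int r_{z,\theta}(x,y)\theta(y)g(y)\,dy$. Then $\|u_z\|_\infty\le C\|g\|_\infty/|z|$, the derivative $u_z'$ is bounded and Lipschitz, and
\[
z\theta u_z-\tfrac12u_z''-(\beta_0+\theta\beta_1)u_z'=\theta g\quad\text{almost everywhere}.
\]
Let $(P_t)$ be the semigroup of the diffusion in (iii). For real $z>1$, It\^o's formula gives $u_z(x)=\int_0^\infty e^{-zt}P_tg(x)\,dt$. By Fubini's theorem and Cauchy's formula, the function $t\mapsto(2\pi i)^{-1}\int_{\partial\Sigma}e^{zt}u_z(x)\,dz$ has the same Laplace transform. Both functions are continuous on $(0,\infty)$, so they agree at $t=1$. This identifies the density. Nonnegativity holds at every point, by continuity in $y$. \qed

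\section{Proofs of Proposition \ref{pr:herm} and Corollary \ref{cor}}

\begin{proof}[Proof of Proposition \ref{pr:herm}]
The Hermite functions satisfy $|\phi_j(x)|\le Ce^{-cx^2}$ for $x^2\ge2(2j+1)$, with constants independent of $j$ \cite[Lemma 1.5.1]{T}. Let $f$ be the projection of $a$ on $\mathcal S_m$ in $L^2(\pi)$, and let $A^2=\int f^2dx$. Then $|f(x)|\le CA\sqrt m\,e^{-cx^2}$ for $|x|\ge2\sqrt m$. Since $\pi(x)\ge c(1+|x|)^{-2d-3}$, we get for large $m$
\[
A^2\le2\int_{|x|\le2\sqrt m}f^2dx\le Cm^{d+2}\|f\|_\pi^2\le Cm^{d+2}\|a\|_\pi^2 .
\]
Hence $|f|\le a/2$ on $\{|x|\ge2\sqrt m\}$ for large $m$. It follows that
\[
\|f-a\|_\pi^2\ge\frac14\int_{|x|\ge2\sqrt m}a\lambda\,dx=m^{-\beta+o(1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $f\in\mathcal H_m$ equal the infimum of $a\wedge B$ on each cell. If $8(1+|x|)^2\le m$, the cell containing $x$ has length at most $8(1+|x|)^2/m\le1$. The H\"older condition then gives
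\[
0\le(a\wedge B-f)(x)\le Ca(x)(1+|x|)^{2\alpha}m^{-\alpha}.
\]
For the other $x$, the same bound follows from $f\ge0$. Since $d>4$, the function $a^2(1+|x|)^4$ is $\pi$-integrable in both cases (P) and (E). Hence $\|f-a\|_\pi^2\le Cm^{-2\alpha}+2\varepsilon_n$. Insert this in Theorem \ref{th:ad}, optimize over $m$, and use \eqref{rem}.
\end{proof}

\end{document}
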